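\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\def\ci{\perp\!\!\!\perp}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Law{\mathcal{L}}

\begin{document}

\title{\bf A Characterization of Propensity-Score Models Admitting Tests of Treatment Effect Robust to Confounder Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Classical measurement error in a confounder invalidates ordinary tests of treatment effect. Miles, Schwartz and Tchetgen Tchetgen restored validity without external information, using Sargan tests that require the propensity score to be linear in the mismeasured confounder on the additive, log or logit scale. We determine how far this restriction can be relaxed for bounded confounders. A Sargan test robust to an unknown error distribution exists if and only if the propensity score is a ratio of exponential polynomials. For parametric models of this form we give a test that is valid in finite samples, needs no error-free covariate, and detects almost every polynomial effect of high degree at rate $n^{-1/2}$ under arbitrary confounding. We then consider all possible tests. For the five usual links with a polynomial index, the three known models and the polynomial additive model are the only ones that retain root-$n$ power under normal errors of arbitrary variance. In particular, the probit model does not. Against unconfounded alternatives we give a necessary and sufficient growth condition for root-$n$ power, and show that a logit model of degree $k\ge2$ has minimax detection rate $n^{-2/(k+2)+o(1)}$.
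\end{abstract}

\noindent{\it Keywords:} Causal inference, Exponential polynomial, Measurement error, Minimax testing, Overidentification, Propensity score

\section{Introduction}

The covariates used to control confounding in an observational study are seldom recorded exactly. Adjusting for $X=X^*+\varepsilon$ in place of a true confounder $X^*$ leaves some confounding behind, and in a large sample a standard test will report it as an effect of the exposure $A$ on the outcome $Y$. \citet{miles} observed that, when there is no effect, $Y$ can serve as an instrument for $X^*$ in the exposure model. This yields overidentified moment equations, and hence a test in the sense of \citet{sargan} and \citet{hansen}, with no replicates, validation data or knowledge of the error distribution. Their construction needs an error-free covariate. It also needs the conditional mean of $A$ to be linear in $X^*$ on the additive, log or logit scale. They list both requirements as limitations.

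In this paper, we ask for which exposure models such a test can exist. Theorem \ref{thm:sargan} gives the answer for tests based on finitely many moment equations: the propensity score must be a ratio of exponential polynomials, and every such ratio will do. Theorem \ref{thm:power} provides a valid test with root-$n$ power for nonlinear models of this kind with unknown parameters. Theorems \ref{thm:none}--\ref{thm:rate} concern arbitrary tests. They show that the restriction to particular links comes from the testing problem itself, and they measure the loss of power when the logit is nonlinear.

Earlier work has mostly supplied constructions for particular models or under additional information. Instrumental-variable and replicate-based corrections are known for polynomial regression \citep{hausman}, for a class of mean functions containing the exponential and logistic ones \citep{buzas}, and for logistic regression \citep{huang}. \citet{schennach07} treats general regression functions when the instrument shifts the location of $X^*$, and \citet{evdokimov} correct general moment conditions when the error is asymptotically small. With a known error distribution, \citet{stefanski} linked unbiased estimation under normal errors to entire functions, and \citet{butucea} obtained root-$n$ rates when a weighted version of the regression function is smooth enough. Both ideas recur in Section \ref{sec:limits}. In causal inference, \citet{mccaffrey} and \citet{vollmer} use a known error mechanism, while \citet{miao} test the causal null with one proxy of a categorical confounder. \citet{schennachhu} and \citet{gassiat} prove identification without side information when the response also has independent additive noise. To our knowledge, no characterization of the models admitting robust tests has been given. The closest result in spirit is that of \citet{chamberlain}, who showed that the logit link is exceptional in binary panels with fixed effects.

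Our characterization rests on a count of equations. Measurement error acts on a finite-dimensional translation-invariant space of functions through finitely many numbers. For a ratio of exponential polynomials, the exposure model supplies almost as many equations as there are such numbers. Under the null hypothesis, multiplying by $Y$ doubles the equations and adds no unknowns. Conversely, if finitely many parameters absorb every perturbation of the error distribution, then the moment functions satisfy a functional equation of Levi-Civita type, whose solutions are exponential polynomials. All proofs are in the Appendix.

\section{The Class of Propensity Scores Admitting Robust Sargan Tests}\label{sec:sargan}

We observe $n$ independent copies of $(X,A,Y)$, where $A$ and $Y$ are binary and $X=X^*+\varepsilon$. The confounder $X^*$ is bounded, and we scale it to lie in the closed unit ball $K$ of $\R^d$. Let $Y_a$ be the counterfactual outcome under exposure $a$. Error-free covariates are discussed in Section \ref{sec:ext}.

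\begin{Assumption}\label{as:basic}
$Y=Y_A$; $Y_a\ci A\mid X^*$ for $a=0,1$; $\varepsilon$ is independent of $(X^*,A,Y)$; and the propensity score $\pi(u)=\Pr(A=1\mid X^*=u)$ is a continuous function from $K$ to $(0,1)$.
\end{Assumption}

Write $F$ for the law of $X^*$, $H$ for the law of $\varepsilon$, and
\[
E(Y\mid A,X^*)=g(X^*)+\tau(X^*)A .
\]
Then $\tau$ is the conditional average causal effect, and the hypothesis of interest is $H_0:\tau=0$. A \emph{null law} is one satisfying $H_0$. The objects $F$, $g$ and $H$ are unknown. We call the law of $(X^*,A,Y)$ the \emph{latent law}. Mixtures of null latent laws with a common $\pi$ are again null with that $\pi$.

We first treat $\pi$ as known, which can only make it easier for a test to exist. Fix a null law $\Law_0$ with error law $H^0$ and expectation $E_0$. Let $m(x,a,y;\theta)$ be a vector of moment functions, with $\theta$ in a neighborhood of $\theta_0\in\R^p$. Suppose that $m$ and $\nabla_\theta m$ are continuous, and that their values at $x=u+\varepsilon$ are dominated, uniformly in $u\in K$ and $\theta$, by an $H^0$-integrable function of $\varepsilon$.

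\begin{Definition}
The function $m$ is a \emph{robust Sargan system} at $\Law_0$ if the following hold.
\begin{itemize}
\item[(S1)] (Rank.) $E_0m(\theta_0)=0$, and $J=E_0\nabla_\theta m(\theta_0)$ has rank $p$.
\item[(S2)] (Validity.) Mix the latent law with any null latent law with weight $s$, and mix $H^0$ with any point mass with weight $t$. For all small $s,t\ge0$, the equation $Em(\theta)=0$ has a solution under the resulting law, and it tends to $\theta_0$ as $s,t\to0$.
\item[(S3)] (Power.) For some law $\Law_1$ with the same $\pi$ and $H^0$, the vector $E_1m(\theta_0)$ is outside the column space of $J$.
\end{itemize}
\end{Definition}

Condition (S1) is the rank condition of the usual chi-squared theory. Condition (S2) asks only for validity under small contaminations, and (S3) asks for local power in one direction. Nothing is assumed about the form of $m$ or the meaning of $\theta$.

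An \emph{exponential polynomial} is a finite sum $\sum_jp_j(u)\exp(\lambda_j^Tu)$, where the $p_j$ are complex polynomials and the frequencies $\lambda_j$ lie in $\C^d$. We call $\pi$ \emph{rational-exponential} if $Q\pi=P$ on $K$ for exponential polynomials $P$ and $Q\not\equiv0$.

\begin{Theorem}\label{thm:sargan}
If a robust Sargan system exists at some null law, then $\pi$ is rational-exponential. Conversely, if $\pi$ is rational-exponential, then a robust Sargan system exists at each law in a weakly dense set of null laws.
\end{Theorem}

The three models of \citet{miles} are the simplest members of this class. It also contains all polynomial and rational propensity scores, logistic curves with a floor and a ceiling, and finite mixtures of logistic curves. Corollary \ref{cor:glm} below lists familiar models that it excludes.

\section{A Class of Tests for Nonlinear Propensity-Score Models}\label{sec:test}

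In practice $\pi$ is known only to lie in a model $\Pi$, and rank conditions may fail. We now give a test whose validity does not depend on them. Let $\mathcal E_\sigma$ be the set of error laws satisfying $E\exp(t^T\varepsilon)\le\exp(\sigma^2|t|^2/2)$ for all $t\in\R^d$. The analyst supplies only the upper bound $\sigma$.

For $a,b\in\{0,1\}$ and $z\in\C^d$, let $\Phi_{ab}(z)=E\{A^aY^b\exp(z^TX)\}$, and let $\hat\Phi_{ab}$ be its sample version. A \emph{candidate} is a triple $(\pi',F',g')$ with $\pi'\in\Pi$, $F'$ a law on $K$, and $0\le g'\le1$. Put
\[
\varphi'_{ab}(z)=\int \pi'(u)^ag'(u)^be^{z^Tu}\,dF'(u),\qquad
\|f\|^2=E\bigl\{|f(Z)|^2e^{-4|Z|-2\sigma^2|Z|^2}\bigr\},
\]
where $Z$ is standard normal on $\C^d=\R^{2d}$. The statistic is
\[
T_n=\inf_{(\pi',F',g')}\Bigl\{\sum_{(a,b)\ne(0,0)}\bigl\|\hat\Phi_{ab}\varphi'_{00}-\hat\Phi_{00}\varphi'_{ab}\bigr\|^2\Bigr\}^{1/2}.
\]
Let $T(\Law)$ be the same quantity with $\Phi$ in place of $\hat\Phi$. Cross-multiplication removes the error law from the problem, a device used in blind channel identification \citep{xu} and by \citet{gassiat}. For fixed $\pi'$ the minimization is convex in the measures $F'$ and $g'F'$.

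\begin{Proposition}\label{prop:level}
If $H\in\mathcal E_\sigma$, then $E\{T_n-T(\Law)\}^2\le12/n$. If also $\pi\in\Pi$ and $H_0$ holds, then $T(\Law)=0$. Hence rejecting when $nT_n^2>240$ has level $0.05$ for every $n$.
\end{Proposition}

The level $0.05$ is used only for definiteness. Given $(\pi,F,g,H)$, with $g$ bounded away from $0$ and $1$, let $\Law_\psi$ be the law with effect $\psi\tau$. We say that $\tau$ is \emph{detected at rate root-$n$} if $\liminf_{\psi\to0}T(\Law_\psi)/|\psi|>0$. By Proposition \ref{prop:level}, the power against $\Law_{\psi_n}$ then tends to one whenever $\psi_n\to0$ and $n^{1/2}|\psi_n|\to\infty$.

\begin{Assumption}\label{as:model}
$\Pi=\{\pi_\alpha=P_\alpha/Q_\alpha:\alpha\in\mathcal A\}$, where $\mathcal A\subset\R^p$ is compact, and $Q_\alpha\ne0$ and $0<\pi_\alpha<1$ on $K$. The functions $P_\alpha$ and $Q_\alpha$ are polynomials of degree at most $\ell$ in each of
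\[
u_1,\dots,u_d,\quad \exp\{\lambda_1(\alpha)^Tu\},\dots,\exp\{\lambda_r(\alpha)^Tu\}.
\]
Their coefficients and the $\lambda_i$ are real-analytic functions of $\alpha$ near $\mathcal A$, possibly complex valued. The $\lambda_i(\alpha)$ are linearly independent over the rationals whenever $\pi_\alpha$ is nonconstant.
\end{Assumption}

This covers polynomial and rational models ($r=0$). It also covers log-linear models, logistic models, and logistic models with a floor and a ceiling ($r=1$), with all parameters unknown. Let $\mathcal P_D$ be the space of real polynomials of degree at most $D$, equipped with Lebesgue measure.

\begin{Theorem}\label{thm:power}
Let Assumption \ref{as:model} hold. Suppose that $\pi\in\Pi$ is nonconstant, the support of $F$ has nonempty interior, and $H\in\mathcal E_\sigma$. For all sufficiently large $D$:
\begin{itemize}
\item[(i)] For every $g$ bounded away from $0$ and $1$, almost every $\tau\in\mathcal P_D$ is detected at rate root-$n$.
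\item[(ii)] If $P_\alpha$ and $Q_\alpha$ involve only the exponentials, the constant effect $\tau\equiv1$ is detected at rate root-$n$ for almost every $g\in\mathcal P_D$ with $0<g<1$ on $K$.
\end{itemize}
\end{Theorem}

The theorem does not require $\alpha$ or $H$ to be identified. Part (i) places no condition on the strength of the association between $Y$ and $X^*$, so it includes both strong confounding and the case in which $Y$ is an irrelevant instrument.

\section{Power of Arbitrary Tests}\label{sec:limits}

Theorem \ref{thm:sargan} leaves open whether a different kind of test could handle other models. Say that $\pi$ has a \emph{representation of type $\eta$} if $Q\pi=P$ on $K$ for entire functions $P$ and $Q\not\equiv0$ on $\C^d$ that are $O(e^{\eta|z|^2})$.

\begin{Theorem}\label{thm:none}
Suppose that $\pi$ has no representation of type $2/\sigma^2$. Let $\varepsilon\sim N(0,\sigma^2I)$ and let $F$ have support $K$. Consider any sequence of tests with asymptotic level $0.05$ uniformly over the null laws with this $\pi$, $F$ and $H$. For every $g$ bounded away from $0$ and $1$ and every bounded $\tau$, the power against the effect $n^{-1/2}\tau$ has upper limit at most $0.05$.
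\end{Theorem}

Here the analyst may know the propensity score, the confounder distribution and the error distribution. Together with the previous sections, this gives a dichotomy for generalized linear models.

\begin{Corollary}\label{cor:glm}
Suppose that the identity, log, logit, probit or complementary log-log transform of $\pi$ is a polynomial $q$ of degree $k\ge1$.
\begin{itemize}
\item[(i)] If the link is the identity, or if it is the log or logit and $k=1$, then robust Sargan systems exist, and Theorem \ref{thm:power} applies with the coefficients of $q$ unknown.
\item[(ii)] In every other case no robust Sargan system exists, and Theorem \ref{thm:none} applies for all sufficiently large $\sigma$.
\end{itemize}
\end{Corollary}

\citet{miles} also raise the question of what robustness costs when confounding is weak, since an unadjusted test would then have root-$n$ power. To answer it, call an alternative \emph{unconfounded} if $g$ and $\tau$ are both constant. Consider laws with propensity score $\pi$, arbitrary $F$, and $H\in\mathcal E_\sigma$. Let $\psi_n(\pi,\sigma)$ be the infimum of those $\psi>0$ for which some test has level $0.05$ under all null laws, however confounded, and power at least $0.9$ against all unconfounded alternatives with $|\tau|\ge\psi$.

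\begin{Theorem}\label{thm:iff}
We have $\psi_n(\pi,\sigma)=O(n^{-1/2})$ for every $\sigma>0$ if and only if, for every $\eta>0$, $\pi$ has a representation of type $\eta$ with $Q>0$ on $K$. In that case $T_n$, with $\Pi=\{\pi\}$, attains the rate.
\end{Theorem}

Changing $g$ by at most $\rho$ changes $T(\Law)$ by at most $2\rho$. Under the condition of Theorem \ref{thm:iff}, the same test therefore detects constant effects of order $n^{-1/2}+\rho$ whenever $g$ is within $\rho$ of a constant. When the condition fails, a polynomial rate may survive. We find its exact exponent for the most common nonlinear specification.

\begin{Theorem}\label{thm:rate}
If $\operatorname{logit}\pi$ is a polynomial of degree $k\ge2$, then for every $d$ and every $\sigma>0$,
\[
\psi_n(\pi,\sigma)=n^{-2/(k+2)+o(1)} .
\]
The statistic $T_n$ attains this rate even when the coefficients are known only to lie in a bounded set.
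\end{Theorem}

Thus a cubic logit has exponent $2/5$ and a quartic logit has exponent $1/3$, however small the fixed error scale may be.

\section{Extensions to Error-Free Covariates and Nonbinary Variables}\label{sec:ext}

The necessity argument in Theorem \ref{thm:sargan} perturbs the latent law by point masses. It therefore applies unchanged when $m$ and $\pi$ also depend on an error-free covariate $C$, with the point mass placed at $C=c$. The conclusion is that $\pi(c,\cdot)$ is rational-exponential at every $c$ that contributes to (S3), meaning that the functions $b_0,b_1$ in the proof do not both vanish there. Error-free covariates thus do not enlarge the class.

Proposition \ref{prop:level}, Theorem \ref{thm:power} and the upper bounds of Section \ref{sec:limits} use $Y$ only through its bound and its conditional mean, so they hold for outcomes in $[0,1]$. Proposition \ref{prop:level} also holds for exposures in $[0,1]$, with $\pi(u)=E(A\mid X^*=u)$ and the null hypothesis $E(Y\mid A,X^*)=E(Y\mid X^*)$.

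\section{Discussion}

We have characterized the propensity scores for which finitely many moment equations can protect a test of treatment effect against classical measurement error of unknown distribution. Neither linearity nor an error-free covariate is necessary. For the log and logit links, however, a linear index is the only polynomial index that retains root-$n$ power at every error scale. The logit and probit links, often treated as interchangeable, fall on opposite sides of this boundary.

Our results have limitations. We assume bounded confounders, and $T_n$ uses a bound on the error scale. Its critical value is conservative, and we have not studied its numerical performance. As with any model-based test, a rejection may reflect a misspecified propensity score. Under strong confounding, the power guarantees allow exceptional sets of measure zero, and the guarantee for constant effects is proved only for purely exponential models. The upper bounds in Theorems \ref{thm:iff} and \ref{thm:rate} concern unconfounded alternatives. We do not know when a propensity score that meets the condition of Theorem \ref{thm:iff}, but is not rational-exponential, permits root-$n$ power under strong confounding.

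\appendix
\section*{Appendix}

The letters $c$ and $C$ denote positive constants that may change between occurrences. For a measure $\mu$ on $K$, write $\hat\mu(z)=\int e^{z^Tu}d\mu(u)$. Put $M(z)=Ee^{z^T\varepsilon}$ and $\varphi_{ab}(z)=E(A^aY^be^{z^TX^*})$, so that $\Phi_{ab}=M\varphi_{ab}$.

\subsection*{Counting equations}

The count below follows the classical Tamari argument for common multiples in a group ring. Fix rationally independent $\lambda_1,\dots,\lambda_r\in\C^d$. For $s\in\R^d$, put $z_j=s+\sum_ij_i\lambda_i$ and
\[
V_L(s)=\operatorname{span}\bigl\{u^\beta e^{z_j^Tu}:\beta\in\{0,\dots,L\}^d,\ j\in\{0,\dots,L\}^r\bigr\}.
\]
This space has dimension $N_L=(L+1)^{d+r}$. Let $P,Q\in V_\ell(0)$. Multiplication by $P$ or $Q$ maps $V_L(s)$ into $V_{L+\ell}(s)$, and $N_{L+\ell}/N_L\to1$ as $L\to\infty$.

For a function $\kappa$ analytic near the $z_j$, define an operator on $V_{L+\ell}(s)$ by
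\[
\kappa(\partial)\bigl(u^\beta e^{z_j^Tu}\bigr)=\partial_z^\beta\bigl\{\kappa(z)e^{z^Tu}\bigr\}\big|_{z=z_j}.
\]
It depends only on the array of derivatives $\partial^\beta\kappa(z_j)$, and we identify $\kappa$ with this array in $\C^{N_{L+\ell}}$. The operator is triangular, and is invertible when all $\kappa(z_j)\ne0$. Composition of operators corresponds to multiplication of functions. For $v\in V_{L+\ell}(s)$, differentiation gives $Ev(u+\varepsilon)=M(\partial)v(u)$, and
\begin{equation}\label{eq:transfer}
\int v\,d\mu'=\int\kappa(\partial)v\,d\mu\qquad\text{if }\hat\mu'=\kappa\hat\mu\text{ near the }z_j .
\end{equation}
For $w\in V_L(s)$ set
\[
\rho_\kappa w=\pi\,\kappa(\partial)(wQ)-\kappa(\partial)(wP).
\]
A vector indexed by $w$ will always be indexed by the displayed basis of $V_L(s)$.

\begin{Lemma}\label{lem:onto}
Suppose $P/Q$ is nonconstant. For any law $F$ on $K$, any continuous $\pi$, and almost every $s\in\R^d$, the linear map $\kappa\mapsto(\int\rho_\kappa w\,dF)_w$ is onto $\C^{N_L}$.
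\end{Lemma}

\begin{proof}
The matrix of the map is entire in $s$, so it suffices to find one real $s$ at which it is onto. Suppose there is none. The choice $\kappa(z)=e^{t^Tz}$ makes $\kappa(\partial)$ translation by $t$. Hence for each $s$ there is a unit vector $w_s\in V_L(0)$ such that
\[
\int e^{s^Tu}w_s(u+t)\{\pi(u)Q(u+t)-P(u+t)\}\,dF(u)=0\qquad\text{for all }t\in\R^d.
\]
Let $u_0$ be a point of largest norm in the support of $F$, and take $s=hu_0$ with $h\to\infty$. After normalization, $e^{s^Tu}dF(u)$ converges weakly to the point mass at $u_0$. Along a subsequence, $w_s\to w\ne0$. Thus $w\{\pi(u_0)Q-P\}\equiv0$. This is impossible, since both factors are nonzero entire functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sargan}]
If $\pi$ is constant, it is rational-exponential and $m=Y(A-\pi)$ is a robust Sargan system with $p=0$. Assume that $\pi$ is nonconstant.

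\emph{Necessity.} After an invertible linear transformation of $m$, the first $p$ rows of $J$ form the identity and the others vanish. Let $m_1$ consist of the first $p$ components. By (S3), there is a further scalar component $m_2$ with $E_1m_2(\theta_0)\ne0$. Choose $y$ so that, with
\[
f_a(x)=m_2(x,a,y;\theta_0),\qquad b_a(u)=\int f_a(u+e)\,dH^0(e),
\]
the functions $b_0$ and $b_1$ do not both vanish on $K$. Define
\[
\bar m(u,e;\theta)=\pi(u)m(u+e,1,y;\theta)+\{1-\pi(u)\}m(u+e,0,y;\theta),
\]
and write $\bar m(u,H;\theta)$ for its average over $e\sim H$.

Fix $u$ and $e$. Apply (S2) with $H^t=(1-t)H^0+t\delta_e$ and with the null latent law concentrated on $X^*=u$, $Y=y$. By the implicit function theorem, the solution $\theta_{s,t}$ is the unique nearby root of $Em_1=0$ and is continuously differentiable. In particular, $\theta_t=\theta_{0,t}$ does not depend on $u$. Let
\[
\Lambda_t=(E\nabla_\theta m_2)(E\nabla_\theta m_1)^{-1},
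\]
evaluated at $s=0$ and $\theta_t$. This row vector does not depend on $u$, and tends to $\Lambda_0=0$. Differentiate $Em(\theta_{s,t})=0$ in $s$ at zero and eliminate $\partial_s\theta$. The result is
\begin{equation}\label{eq:first}
\bar m_2(u,H^t;\theta_t)=\Lambda_t\,\bar m_1(u,H^t;\theta_t).
\end{equation}
At $t=0$ this says
\begin{equation}\label{eq:relation}
\pi b_1+(1-\pi)b_0=0\quad\text{on }K.
\end{equation}
Now expand (\ref{eq:first}) in $t$. Since $\Lambda_t=o(1)$,
\[
\bar m_2(u,e;\theta_0)+\nabla_\theta\bar m_2(u,H^0;\theta_0)\,\dot\theta_0
=\lim_{t\downarrow0}t^{-1}\Lambda_t\,\bar m_1(u,H^0;\theta_0).
\]
A finite-dimensional space of functions is closed under pointwise limits. For every $e$, the function $\bar m_2(\cdot,e;\theta_0)$ therefore lies in the span of the $2p$ components of $\bar m_1(\cdot,H^0;\theta_0)$ and $\nabla_\theta\bar m_2(\cdot,H^0;\theta_0)$. Row rank equals column rank, so the functions
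\[
e\mapsto f_0(u+e)+\pi(u)(f_1-f_0)(u+e),\qquad u\in K,
\]
span a space $S$ of dimension at most $2p$.

Let $\mathsf T_v$ denote translation by $v$. Choose interior points $u_0,u_1$ of $K$ with $\pi(u_0)\ne\pi(u_1)$. For small $v$ and $i=0,1$,
\[
\mathsf T_vf_0+\pi(u_i+v)\,\mathsf T_v(f_1-f_0)\in\mathsf T_{-u_i}S .
\]
Solving these two relations shows that $\mathsf T_vf_0$ and $\mathsf T_vf_1$ lie in $\mathsf T_{-u_0}S+\mathsf T_{-u_1}S$. The spaces $W_h=\operatorname{span}\{\mathsf T_vf_a:|v|<h,\ a=0,1\}$ are thus finite-dimensional for small $h$. They decrease with $h$, so they equal a fixed space $W$ for all small $h$. Since $\mathsf T_vW_{h/2}\subset W_h$ for $|v|<h/2$, the space $W$ is invariant under small translations, and hence under all translations.

A finite-dimensional translation-invariant space of continuous functions on $\R^d$ consists of exponential polynomials \citep{engert}. On $K$, each $b_a$ is an average of elements of $W$, and so coincides with an element of $W$. By (\ref{eq:relation}), $(b_0-b_1)\pi=b_0$. Finally $b_0-b_1\not\equiv0$, since otherwise $b_0=b_1=0$.

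\emph{Sufficiency.} Take the $\lambda_i$ to be a basis of the free abelian group generated by the frequencies of $P$ and $Q$. After multiplying both by one exponential, $P,Q\in V_\ell(0)$ for some $\ell$. Choose $L$ with $N_{L+\ell}<2N_L$, and choose $s$ as in Lemma \ref{lem:onto} for uniform $F$. Define a random $2N_L\times N_{L+\ell}$ matrix $\gamma$ by
\[
\gamma\kappa=\Bigl(Y^b\bigl[A\,\kappa(\partial)(wQ)(X)-\kappa(\partial)(wP)(X)\bigr]\Bigr)_{b=0,1;\,w},
\]
and put $\Gamma(\Law)=E_\Law\gamma$. Let $R$ be the largest rank of $\Gamma$ over null laws with bounded errors.

Let $\Law_*$ be the null law with uniform $F$, $g=1/2$ and $\varepsilon=0$. Join it to a law attaining rank $R$ by mixing both the latent laws and the error laws with a common weight. The entries of $\Gamma$ and the numbers $M(z_j)$ are polynomials in that weight. For all but finitely many weights, therefore, $\Gamma$ has rank $R$, its block $b=0$ has rank $N_L$, and all $M(z_j)\ne0$. The same argument applies when such a mixture is mixed, with arbitrarily small weight, into any null law with bounded errors. We obtain a weakly dense set of laws $\Law_0$ with these three properties, whose latent laws contain that of $\Law_*$ as a mixture component.

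At such a law set $\kappa_0=1/M$. Since $Q\pi=P$, we have $\Gamma(\Law_0)\kappa_0=0$. Let $\theta$ range over a complement $\Theta$ of $\ker\Gamma(\Law_0)$, and let $m(\theta)$ consist of the real and imaginary parts of $\gamma(\kappa_0+\theta)$. Then (S1) holds at $\theta_0=0$. For each law $\Law$ in (S2) with small weights, $\Gamma(\Law)$ remains injective on $\Theta$. Since $\dim\Theta=R$ is the maximal rank, $\Gamma(\Law)\Theta$ is its whole range. So $\Gamma(\Law)\theta=-\Gamma(\Law)\kappa_0$ has a solution in $\Theta$, and it tends to zero. This proves (S2).

Form $\Law_1$ by giving the uniform mixture component an effect $\tau$ with $|\tau|\le1/2$. Then $\Gamma(\Law_1)\kappa_0$ is a fixed positive multiple of
\[
\Bigl(0,\ \bigl(\textstyle\int_K\tau\pi(1-\pi)Qw\,du\bigr)_w\Bigr).
\]
The functions $\pi(1-\pi)Qw$ are linearly independent, so these vectors span $\{0\}\times\C^{N_L}$ as $\tau$ varies. The range of $\Gamma(\Law_0)$ meets this space in dimension $R-N_L\le N_{L+\ell}-N_L<N_L$. Hence (S3) holds for some $\tau$.
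\end{proof}

\subsection*{Validity and power of the test}

\begin{proof}[Proof of Proposition \ref{prop:level}]
Every candidate has $|\varphi'_{ab}(z)|\le e^{|z|}$. By the triangle inequality,
\[
\{T_n-T(\Law)\}^2\le\sum_{(a,b)\ne(0,0)}\Bigl\|e^{|z|}\bigl(|\hat\Phi_{ab}-\Phi_{ab}|+|\hat\Phi_{00}-\Phi_{00}|\bigr)\Bigr\|^2 .
\]
Also $E|\hat\Phi_{ab}(z)-\Phi_{ab}(z)|^2\le n^{-1}e^{2|z|+2\sigma^2|z|^2}$. Each of the three terms thus has expectation at most $4/n$. Under $H_0$, the true $(\pi,F,g)$ is a candidate with $\Phi_{ab}=M\varphi'_{ab}$, so $T(\Law)=0$. Markov's inequality gives the level.
\end{proof}

\begin{Lemma}\label{lem:division}
Let $f$ and $h$ be entire, with $f(0)=1$, $|f(z)|\le C_1e^{c|z|^2}$ and $|f(z)h(z)|\le\delta e^{c|z|^2}$. Then $|h(z)|\le C_1^3\delta e^{24c|z|^2}$.
\end{Lemma}

\begin{proof}
Take $\delta=1$, and average over the circle $\{2e^{it}z\}$. By Jensen's formula, the average of $\log^-|f|$ is at most that of $\log^+|f|$, which is at most $\log C_1+4c|z|^2$. The average of $\log^+|h|$ is therefore at most $\log C_1+8c|z|^2$. This function is subharmonic, and the Poisson kernel at half the radius is at most $3$.
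\end{proof}

For a given candidate, write $\Delta_{ab}=\Phi_{ab}\varphi'_{00}-\Phi_{00}\varphi'_{ab}$ and $\Delta=(\sum\|\Delta_{ab}\|^2)^{1/2}$. The mean value inequality on unit balls, followed by Lemma \ref{lem:division} with $f=M$, gives
\begin{equation}\label{eq:pointwise}
|\Delta_{ab}(z)|+|(\varphi_{ab}\varphi'_{00}-\varphi_{00}\varphi'_{ab})(z)|\le C\Delta e^{c|z|^2},
\end{equation}
with constants depending only on $d$ and $\sigma$.

We use the following facts about globally subanalytic sets \citep{dries}. This class contains the semialgebraic sets and the graphs of real-analytic maps restricted to compact balls. It is closed under Boolean operations, products, projections and closure. Taking a closure or an image under a map of the class does not increase dimension. If a set projects onto a set of dimension at most $k$ with fibers of dimension at most $k'$, its dimension is at most $k+k'$. A set of less than full dimension is Lebesgue null.

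\begin{proof}[Proof of Theorem \ref{thm:power}]
\emph{Reduction to finitely many parameters.} Let $\mathcal C$ be the set of pairs $(\alpha,F')$ for which $\varphi_{10}\varphi'_{00}=\varphi_{00}\varphi'_{10}$. It is compact, using the weak topology for $F'$, and it does not depend on $g$ or $\tau$. On $\mathcal C$ the function $\pi_\alpha$ is nonconstant. Otherwise $\varphi_{10}$ would be a multiple of $\varphi_{00}$, and the analytic function $\pi$ would be constant on an open set.

Put $k_L=p+2(N_{L+\ell}-N_L)$, and choose $L$ with $k_L+1<N_L$. Fix a point of $\mathcal C$. Choose $s$ so that Lemma \ref{lem:onto} holds for $(F,\pi,P_\alpha,Q_\alpha)$, and so that $\varphi_{00}$ and $\varphi'_{00}$ are nonzero at all the $z_j$. To each nearby pair $(\alpha,F')$ associate $\theta=(\alpha,\kappa)$, where $\kappa$ is the array of derivatives of $\varphi'_{00}/\varphi_{00}$ at the points $z_j(\alpha)$. This map is continuous. Write $\rho_\theta$ for $\rho_\kappa$ formed with the true $\pi$ and with $P_\alpha,Q_\alpha$, and define
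\begin{gather*}
G(\theta)=\Bigl(\int\rho_\theta w\,dF\Bigr)_w,\qquad
R(\theta)g=\Bigl(\int g\,\rho_\theta w\,dF\Bigr)_w,\\
S(\theta)\tau=\Bigl(\int\tau\pi\,\kappa(\partial)\{w(Q_\alpha-P_\alpha)\}\,dF\Bigr)_w .
\end{gather*}
These maps are real analytic in $\theta$.

At the chosen point, $G$ is onto as a linear function of $\kappa$. The functions $\pi\kappa(\partial)\{w(Q_\alpha-P_\alpha)\}$ are linearly independent in $L^2(F)$, because $\kappa(\partial)$ is invertible and the support of $F$ has interior. Polynomials are dense in $L^2(F)$, so $S(\theta)$ has real rank at least $N_L$ on $\mathcal P_D$ for large $D$. Both properties persist on a closed ball $B$ about this $\theta$. The set $\mathcal Z=\{\theta\in B:G(\theta)=0\}$ has dimension at most $k_L$. By compactness, $\mathcal C$ is covered by finitely many neighborhoods, each mapped into the interior of its ball. Take $D$ large enough for all of them.

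Suppose $\tau$ is not detected at $g$. Then there are nonzero $\psi_n\to0$ and candidates $(\pi_{\alpha_n},F_n,g_n)$ with $\Delta=o(\psi_n)$ under $\Law_{\psi_n}$. By (\ref{eq:pointwise}), a subsequence of $(\alpha_n,F_n)$ converges to a point of $\mathcal C$. In one of our neighborhoods, the corresponding $\theta_n$ converge to an interior point $\theta$ of $B$. Again by (\ref{eq:pointwise}), the candidate transforms equal $\kappa_n\varphi_{ab}+o(\psi_n)$ near the $z_j$. By Cauchy's estimates, the same is true of their derivatives. Each candidate satisfies
\[
\int w(Q_{\alpha_n}\pi_{\alpha_n}-P_{\alpha_n})g_n^b\,dF_n=0,\qquad b=0,1 .
\]
Transferring these identities by (\ref{eq:transfer}) gives $G(\theta_n)=o(\psi_n)$ and
\begin{equation}\label{eq:key}
R(\theta_n)g+\psi_nS(\theta_n)\tau=o(\psi_n).
\end{equation}
Since $G$ is onto in $\kappa$, we can change $\kappa_n$ by $o(\psi_n)$ so that $\theta_n\in\mathcal Z$. This preserves (\ref{eq:key}).

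\emph{Part (i).} Fix $g$. The closure $\Sigma$ of $\{(\theta,tR(\theta)g):\theta\in\mathcal Z,\ t\in\R\}$ is globally subanalytic, of dimension at most $k_L+1$. By (\ref{eq:key}), an undetected $\tau$ satisfies $S(\theta)\tau=-v$ for some $(\theta,v)\in\Sigma$. For each $(\theta,v)$, the solutions have codimension at least $N_L>k_L+1$ in $\mathcal P_D$. Their union over $\Sigma$, and over the finitely many balls, is Lebesgue null.

\emph{Part (ii).} Use only $\beta=0$ in the definition of $V_L(s)$, so that $N_L=(L+1)^r$ and $w_j=e^{z_j^Tu}$. Lemma \ref{lem:onto} and the reduction are unchanged. Put $n_0=(\ell+1)^{2r}$ and choose $L$ with $k_L+1<N_L/n_0^2$. At a point of $\mathcal C$, (\ref{eq:transfer}) shows that the $j$th entry of $S(\theta)1$ is
\[
S_j(\theta)=\int e^{z_j^Tu}Q_\alpha\pi_\alpha(1-\pi_\alpha)\,dF' .
\]
This is nonzero for almost every $s$. We may therefore arrange that every $S_j$ is nonzero throughout $B$.

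Let $r_j(\theta)$ be the $j$th row of $R(\theta)$, viewed as a functional on $\mathcal P_D$. By (\ref{eq:key}), $r_j(\theta_n)\ne0$ for large $n$, and $\psi_n/|r_j(\theta_n)|$ is bounded. Pass to a subsequence on which $r_j/|r_j|\to\bar r_j$ and $\psi_n/|r_j|\to t_j$. Then
\begin{equation}\label{eq:rows}
\bar r_jg=-t_jS_j(\theta)\qquad\text{for all }j.
\end{equation}
The tuple $(\theta,(\bar r_j),(t_j))$ lies in the closure of a globally subanalytic image of a subset of $\mathcal Z\times\R$. This closure does not depend on $g$ and has dimension at most $k_L+1$. As in part (i), it remains to show that more than $k_L+1$ of the $\bar r_j$ are linearly independent.

Write $\pi=\pi_{\alpha_0}$. The function $Q_{\alpha_0}\rho_\theta w_j$ is an exponential sum with frequencies in $z_j+\Xi(\alpha)$. Here $\Xi(\alpha)$ is a list of $n_0$ points that depends continuously on $\alpha$ and does not depend on $j$. We need a compactness fact about such sums. For fixed $h$ and bounded $\mu_1,\dots,\mu_h\in\C^d$, consider the solutions of
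\begin{equation}\label{eq:ode}
\prod_{l=1}^h(v^T\nabla-v^T\mu_l)f=0\qquad\text{for all }v\in\R^d .
\end{equation}
They are exponential polynomials with frequencies among the $\mu_l$, and they include all exponential sums with these frequencies. Each is determined, continuously, by the $\mu_l$ and the derivatives $\partial^\beta f(0)$ with all $\beta_i<h$. The solutions whose derivative array has norm one thus form a compact subset of $L^2(F)$ that excludes zero. Take $h=n_0N_L$. For large $D$, the functionals $g\mapsto\int gf/Q_{\alpha_0}\,dF$ on $\mathcal P_D$ then have norms bounded away from zero on this set.

It follows that $\bar r_j$ is represented in this way by a nonzero solution of (\ref{eq:ode}) for the list $z_j+\Xi(\alpha)$. Each of these lists meets at most $n_0^2$ of them, counting itself. We can therefore select at least $N_L/n_0^2$ pairwise disjoint lists. A nontrivial linear combination of the corresponding exponential polynomials is a nonzero solution of (\ref{eq:ode}) for the combined list, and so defines a nonzero functional. The selected $\bar r_j$ are linearly independent, and (\ref{eq:rows}) confines $g$ to a null set.
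\end{proof}

\subsection*{Limits on arbitrary tests}

Let $\varepsilon\sim N(0,\sigma^2I)$, and let $\|\cdot\|_2$ be the $L^2$ norm under the law of $(X,A)$. For a real function $f(x,a)$ in this space, put $b_a(u)=Ef(u+\varepsilon,a)$. The density of $(X,A)$ is at least $c\exp\{-3|x|^2/(4\sigma^2)\}$, uniformly in $F$. Applying the Cauchy--Schwarz inequality to the Gaussian convolution shows that $b_a$ extends to an entire function, with
\begin{equation}\label{eq:growth}
|b_a(z)|^2\le C\|f\|_2^2\,e^{|\operatorname{Im}z|^2/\sigma^2}\!\int e^{-|x-\operatorname{Re}z|^2/\sigma^2+3|x|^2/(4\sigma^2)}dx\le C\|f\|_2^2\,e^{3|z|^2/\sigma^2}.
\end{equation}
Moreover $E(f\mid X^*)=\pi b_1+(1-\pi)b_0$. For bounded $h$, write $\mathcal Kh=E\{h(X^*)\mid X,A\}$.

\begin{proof}[Proof of Theorem \ref{thm:none}]
Suppose $f$ is orthogonal to every $\mathcal Kh$. Then $(b_0-b_1)\pi=b_0$ on $K$. By (\ref{eq:growth}) and the hypothesis, $b_0-b_1\equiv0$, and hence $b_0=b_1=0$. Uniqueness of Laplace transforms gives $f=0$. Thus $\mathcal K$ has dense range.

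Given $\delta>0$, choose a bounded $h$ with $\|E\{\tau(X^*)A\mid X,A\}-\mathcal Kh\|_2<\delta$. Compare the alternative with the null law whose outcome regression is $g+n^{-1/2}h$. They have the same law of $(X,A)$. Their probabilities of $Y=1$ given $(X,A)$ are bounded away from $0$ and $1$, and differ by at most $n^{-1/2}\delta$ in $L^2$. The Kullback--Leibler divergence between the two samples is therefore at most $C\delta^2$, where $C$ depends only on $g$. By Pinsker's inequality, the upper limit of the power is at most $0.05+C\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:glm}]
In case (i), Assumption \ref{as:model} holds on compact sets of admissible coefficients, with $r=0$ for the identity link and $r=1$ otherwise.

In case (ii), suppose there is a representation of type $\eta$. For the logit link, $(Q-P)e^q=P$ with $Q-P\not\equiv0$, and we put $h=e^q$. For the other links $\pi$ extends to an entire function, and we put $h=\pi$. Lemma \ref{lem:division}, recentered at a point where the divisor is nonzero, gives $h=O(e^{C_0\eta|z|^2})$ with $C_0$ an absolute constant. By Cauchy's estimates, its first derivatives satisfy a bound of the same form.

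Along a suitable complex ray, the leading term of $q$ has any prescribed argument. Thus $e^q$ grows at least as fast as $e^{c|z|^k}$ along some ray. For the probit link, a derivative of $h$ contains the factor $e^{-q^2/2}$ and grows at least as fast as $e^{c|z|^{2k}}$. For the complementary log-log link, $1-h=\exp(-e^q)$ has infinite order. Each case gives a contradiction for small $\eta$. Exponential polynomials have every positive type, so Theorems \ref{thm:sargan} and \ref{thm:none} give the claim.
\end{proof}

The next two lemmas reduce the detection rate to a problem of rational approximation.

\begin{Lemma}\label{lem:upper}
There is $\eta=\eta(d,\sigma)>0$ with the following property. Suppose that for each $\pi'\in\Pi$ there are entire $P,Q$ with $|P(z)|,|Q(z)|\le Be^{\eta|z|^2}$, and with $Q\ge1$, $|Q\pi'-P|\le\delta$ and $\pi'(1-\pi')\ge c_0$ on $K$. Then the test based on $T_n$ has power at least $0.9$ against all unconfounded alternatives with $H\in\mathcal E_\sigma$ and $|\tau|\ge C(\delta+Bn^{-1/2})$, where $C=C(d,\sigma,c_0)$.
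\end{Lemma}

\begin{proof}
For constants $g,\tau$ and any candidate, define the signed measures
\[
\mu_1=(g'-g-\tau\pi')F',\qquad \mu_2=\pi'(g'-g-\tau)F'.
\]
Since $\Phi_{01}=g\Phi_{00}+\tau\Phi_{10}$ and $\Phi_{11}=(g+\tau)\Phi_{10}$,
\[
\Delta_{01}-\tau\Delta_{10}=-\Phi_{00}\hat\mu_1,\qquad
\Delta_{11}-(g+\tau)\Delta_{10}=-\Phi_{00}\hat\mu_2 .
\]
By (\ref{eq:pointwise}) and Lemma \ref{lem:division}, $|\hat\mu_i(z)|\le C\Delta e^{c_1|z|^2}$ for some $c_1=c_1(d,\sigma)$. Cauchy's estimates on polydiscs give
\[
\Bigl|\int u^\beta d\mu_i\Bigr|\le C\Delta\prod_l\beta_l!\,(2ec_1/\beta_l)^{\beta_l/2}.
\]
They also bound the coefficient of $u^\beta$ in $P$ or $Q$ by $B\prod_l(2e\eta/\beta_l)^{\beta_l/2}$. With $\eta=1/(16e^2c_1)$, the product of these bounds is at most $CB\Delta2^{-|\beta|}$. Summing over $\beta$,
\[
\Bigl|\int Q\,d\mu_2-\int P\,d\mu_1\Bigr|\le CB\Delta .
\]
Replacing $P$ by $Q\pi'$ changes the difference of integrals by at most $2\delta$ and turns it into $-\tau\int Q\pi'(1-\pi')\,dF'$. Taking the infimum over candidates gives $c_0|\tau|\le2\delta+CB\,T(\Law)$. Now apply Proposition \ref{prop:level}.
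\end{proof}

\begin{Lemma}\label{lem:lower}
Suppose $\psi_n(\pi,\sigma)<\psi\le1/4$. For every law $F$ on $K$ there are entire functions $b_0,b_1$, real on $\R^d$, such that
\[
|b_a(z)|\le C\psi n^{1/2}e^{2|z|^2/\sigma^2},\qquad
\int\pi b_1\,dF=1,\qquad
\int|\pi b_1+(1-\pi)b_0|\,dF\le4\psi .
\]
The constant $C$ does not depend on $F$, $n$ or $\psi$.
\end{Lemma}

\begin{proof}
Take normal errors. Compare the alternative $g=1/2$, $\tau=\psi$ with the null laws $g=1/2+\psi h$, where $|h|\le1/(4\psi)$. The divergence between the samples is at most $Cn\psi^2\|A-\mathcal Kh\|_2^2$. Some test separates them, so Pinsker's inequality gives $\|A-\mathcal Kh\|_2\ge c/(\psi n^{1/2})$ for all such $h$. The functions $\mathcal Kh$ form a convex set. Hence there is $f$ with $\|f\|_2=1$ and
\[
E(fA)\ge\sup_hE(f\mathcal Kh)+\frac{c}{\psi n^{1/2}}
=\frac{E|E(f\mid X^*)|}{4\psi}+\frac{c}{\psi n^{1/2}} .
\]
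Divide $f$ by $E(fA)$ and use (\ref{eq:growth}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Sufficiency is Lemma \ref{lem:upper} with $\delta=0$, after rescaling $P$ and $Q$.

For necessity, fix $\sigma$ and $u_0\in K$. Let $F$ put mass $1-t$ at $u_0$ and spread mass $t$ uniformly over $K$. Apply Lemma \ref{lem:lower} with $\psi=Cn^{-1/2}$ and let $n\to\infty$. Montel's theorem gives entire limits $b_0,b_1$ bounded by $C'e^{2|z|^2/\sigma^2}$, where $C'$ does not depend on $t$. They satisfy (\ref{eq:relation}) and $\int\pi b_1dF=1$. For small $t$, this forces $b_1(u_0)\ne0$. On $K$ we have $b_0-b_1=-b_1/(1-\pi)$. Thus $P=b_0$ and $Q=b_0-b_1$ give a real representation with $Q(u_0)\ne0$.

By compactness, there are finitely many such pairs $(P_j,Q_j)$ for which the $Q_j$ have no common zero in $K$. Then $\sum P_jQ_j$ and $\sum Q_j^2$ give a representation of type $4/\sigma^2$ with positive denominator. Since $\sigma$ was arbitrary, the proof is complete.
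\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $q=\operatorname{logit}\pi$.

\emph{Upper bound.} We use the diagonal Pad\'e approximation of the exponential \citep{baker}. The polynomials
\[
p_m(w)=\sum_{j=0}^m\frac{(2m-j)!\,m!}{(2m)!\,j!\,(m-j)!}\,w^j
\]
satisfy
\[
p_m(-w)e^w-p_m(w)=\frac{(-1)^mw^{2m+1}}{(2m)!}\int_0^1t^m(1-t)^me^{tw}dt .
\]
The $j$th coefficient is at most $1/j!$, and $p_m(w)\to e^{w/2}$ locally uniformly. Take $P=p_m(q)$ and $Q=p_m(q)+p_m(-q)$. For large $m$, we have $Q\ge1$ and $|Q\pi-P|\le C^mm^{-2m}$ on $K$. Since $|q(z)|^je^{-\eta|z|^2}\le C^jj^{kj/2}$, Lemma \ref{lem:upper} applies with
\[
\delta=C^mm^{-2m},\qquad B=C^mm^{(k/2-1)m}.
\]
The constants are uniform over bounded sets of coefficients. Let $m$ be the largest integer with $m^{(k+2)m}\le n$. Then $C^m=n^{o(1)}$, and both $\delta$ and $Bn^{-1/2}$ equal $n^{-2/(k+2)+o(1)}$.

\emph{Lower bound.} Suppose $\psi_n(\pi,\sigma)<n^{-\xi}$ along a subsequence, where $\xi>2/(k+2)$. Apply Lemma \ref{lem:lower} with uniform $F$. Its first two conclusions force $\xi\le1/2$, which settles $k=2$. In general, the maximum of $|b_1|$ on the complex unit ball is at least one. Divide $b_0$ and $b_1$ by this maximum, and put $\Psi=e^qb_1+b_0$. Then
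\[
|b_a(z)|\le Cn^{1/2-\xi}e^{C|z|^2},\qquad\max_{|z|\le1}|b_1(z)|=1,\qquad\int_K|\Psi|\le Cn^{-\xi}.
\]

Put $N=\log n$. We first pass from $K$ to a complex ball. Suppose $f$ is entire and $|f(z)|\le n^Ce^{C|z|^k}$. Cauchy's estimates at radius $N^{1/k}$ show that its Taylor polynomial of degree $j=\lceil N/(\log N)^{1/2}\rceil$ approximates it on $|z|\le3$ with error smaller than any power of $n^{-1}$. A polynomial of degree $j$ is bounded on $|z|\le3$ by $C^j=n^{o(1)}$ times its $L^1(K)$ norm, as follows from its Legendre expansion on a cube inside $K$. Applying these facts to $\Psi$ and $b_1$ gives
\begin{equation}\label{eq:small}
\max_{|z|\le3}|\Psi|\le n^{-\xi+o(1)},\qquad\max_{|z|\le3}|b_1|\le n^{o(1)} .
\end{equation}

Choose $z_0$ with $|z_0|\le1$ and $|b_1(z_0)|=1$. By (\ref{eq:small}), $|b_0(z_0)|\ge c$. Fix a real unit vector $v$ at which the leading homogeneous part of $q$ is nonzero. Restrict all functions to the complex line $t\mapsto z_0+tv$, and let a prime now denote differentiation in $t$. For large $|t|$ we have $|q'(t)|\ge c|t|^{k-1}$, uniformly in $z_0$. Define
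\[
W=b_1b_0'-b_0b_1'-q'b_0b_1=b_1\Psi'-\Psi b_1'-q'\Psi b_1 .
\]
The second expression and (\ref{eq:small}) give $|W|\le n^{-\xi+o(1)}$ on $|t|\le1$. For any fixed $y<1/2$, the first gives $|W|\le n^{1-2\xi+o(1)}$ on $|t|\le N^y$. For $1/k<x<y$, Hadamard's three-circles theorem yields
\[
\max_{|t|\le2N^x}|W|\le n^{-\xi(1-x/y)+(1-2\xi)x/y+o(1)} .
\]
As $x/y\to2/k$, the exponent tends to $\{2-\xi(k+2)\}/k<0$. We can therefore fix $x\in(1/k,1/2)$ such that, with $r=N^x$,
\begin{equation}\label{eq:Wsmall}
\max_{|t|\le2r}|W|\to0 .
\end{equation}

On the other hand, $|b_a(0)|\ge c$ and $\log|b_a|\le CN$ on $|t|\le8r$. By Jensen's formula, each $b_a$ has $O(N)$ zeros $\zeta$ in $|t|\le4r$. Landau's lemma \citep[Section 3.9]{titchmarsh} states that, under these bounds,
\[
\Bigl|\frac{b_a'(t)}{b_a(t)}-\sum_\zeta\frac1{t-\zeta}\Bigr|\le\frac{CN}r\qquad\text{for }|t|\le2r .
\]
Delete from $[r,2r]$ the points within $cr/N$ of some $|\zeta|$, where $c$ is small enough that half the interval remains. The average of $\sum_\zeta|\rho-|\zeta||^{-1}$ over the remaining radii $\rho$ is $O(N\log N/r)$. Hence on some circle $|t|=\rho\in[r,2r]$, both logarithmic derivatives are $O(N\log N/r)$. Since $r^k=N^{xk}$ dominates $N\log N$, for large $n$ we have on this circle
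\[
|W|=|b_0b_1|\,\Bigl|\frac{b_0'}{b_0}-\frac{b_1'}{b_1}-q'\Bigr|\ge|b_0b_1| .
\]
By the maximum principle, the maximum of $|W|$ on the circle is at least $|b_0(0)b_1(0)|\ge c$. This contradicts (\ref{eq:Wsmall}).
\end{proof}

\end{document}
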